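# On the Distance to Invexity and the Contractibility of Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coercive invex functions have connected sublevel sets. We study the converse question: when does the topology of its level sets force a function to be invex, up to a small perturbation? To every continuous coercive $f$ on $\mathbb R^n$ we attach a barrier $\beta(f)$, the change in value needed to contract its sublevel sets, its superlevel sets and the loops between any two levels. For $n\ge5$ we prove that the uniform distance from $f$ to the invex functions lies between $\beta(f)/2$ and $10\beta(f)$. The constants do not depend on the dimension, and the approximating function is a convex quadratic in new coordinates. The statement fails for $n=4$. Without the superlevel sets, the optimal factor is $\Theta(\log n)$. After doubling the number of variables, the sublevel sets alone determine the distance up to a factor of two. For zero-sum games, we show that barriers bound the duality gap with a factor linear in the dimension, and that this factor is optimal.

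## 1 Introduction

The success of local search on nonconvex objectives is commonly explained in one of two ways. The first is analytic. The objective is *invex*, so every stationary point is a global minimizer (Hanson, 1981). This covers Polyak–Łojasiewicz functions and functions that become convex after a change of variables. The second is topological. The landscape has no high barriers, so low points can be joined without much climbing (Garipov et al., 2018; Draxler et al., 2018).

Thoma, Shen and He (2026) linked the two. They proved that a $\mathcal C^1$ invex function that increases at infinity has connected sublevel sets. Their motivation, however, points in the opposite direction: one hopes that simple level sets make a function easy for gradient methods, from every initialization. A literal converse is false, since a monotone change of scale can create stationary points without changing the family of level sets. The meaningful question is whether low barriers make a function *close* to an invex one. Because the objectives of interest have many variables, an answer should not deteriorate with the dimension.

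In this work, we give such a converse. We define a barrier $\beta(f)$ in purely topological terms and prove that the uniform distance $d(f)$ from $f$ to the invex functions satisfies
$$\tfrac12\beta(f)\le d(f)\le10\,\beta(f)\qquad\text{for all }n\ge5 .$$
We then determine what can be said from less information. As a consequence, whenever a method depends continuously on its initialization and minimizes $f$ from every starting point while climbing at most $\varepsilon$, an overparameterized version of $f$ is at distance at most $\varepsilon$ from the invex functions. Finally, we prove a sharp minimax inequality for games with low barriers.

**Related Work.** Structure theorems in optimization and control start from the absence of spurious stationary points. This is true of Thoma et al. (2026), of the work on Lyapunov functions by Grüne et al. (1999) and Kvalheim (2025), and of the normal forms for smooth gradient dominated functions by Boumal et al. (2026) and Sontag (2026). We assume nothing about stationary points.

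The removal of critical points by small perturbations is studied in topological data analysis. It is solved on surfaces, and for local extrema in any dimension (Edelsbrunner et al., 2006; Bauer et al., 2012). Invexity requires removing saddles of every index. For convexity, the analogous stability theorem is due to Hyers and Ulam (1952), and its best constant grows like $\log n$ (Dilworth et al., 2002).

The closest results come from geometric topology. McMillan (1964) gave a homotopy criterion for a compact set to be an intersection of nested balls, and showed that an extra dimension helps to meet it. The zero-barrier cases of our theorems are close to his criterion. Controlled topology gives related $\varepsilon$–$\delta$ statements in each fixed dimension (Chapman, 1981). These arguments proceed skeleton by skeleton and lose some room at each step. Our main new ingredient, Proposition 1, needs only two contractions in every dimension. Its plan of mapping a complement to a wedge is in the spirit of unlinking theorems (Gutiérrez, 1972).

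## 2 Barriers and the Distance to Invexity

Throughout Sections 2 and 3, $f:\mathbb R^n\to\mathbb R$ is continuous and coercive, with minimum value $f^*$.

**Definition 2.1 (Distance to Invexity).** A function $g\in\mathcal C^1(\mathbb R^n)$ is *invex* if $\nabla g$ vanishes only at global minimizers. We set
$$d(f)=\inf\Big\{\sup_x|f(x)-g(x)|\ :\ g\text{ invex}\Big\}.$$
A *hidden quadratic* is a function $c+\|\Phi(x)\|^2$, where $\Phi$ is a smooth diffeomorphism of $\mathbb R^n$.

Hidden quadratics are invex, with a single nondegenerate stationary point. We identify $\mathbb R^n\cup\{\infty\}$ with $S^n$ and write
$$L^-_c=\{f\le c\},\qquad L^+_c=\{f\ge c\}\cup\{\infty\},\qquad L_{a,b}=\{a\le f\le b\}.$$

Connectedness alone does not control $d(f)$. For $n\ge2$, all sublevel sets of $(\|x\|^2-1)^2$ are connected, but every continuous function at distance less than $1/2$ from it has a local maximizer inside the unit ball that is not a global minimizer. We must therefore measure the cost of contracting whole sets, and not only pairs of points. We say that $A$ *contracts in* $B\supseteq A$ if $A$ is empty or the inclusion is homotopic to a constant map.

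**Definition 2.2 (Barriers).** Each of the following numbers is the infimum of all $\varepsilon>0$ with the stated property, where $\inf\emptyset=\infty$.

1. The *sublevel barrier* $\beta^-(f)$: for all $c$, the set $L^-_c$ contracts in $L^-_{c+\varepsilon}$.
2. The *superlevel barrier* $\beta^+(f)$: for all $c>f^*$, the set $L^+_c$ contracts in $L^+_{c-\varepsilon}$.
3. The *loop barrier* $\beta^0(f)$: for all $a\le b$, every loop in $L_{a,b}$ is null-homotopic in $L_{a-\varepsilon,b+\varepsilon}$.

The *barrier* of $f$ is $\beta(f)=\max\{\beta^-(f),\beta^+(f),\beta^0(f)\}$.

Each property holds for every $\varepsilon$ above the corresponding barrier. The barriers are unchanged if $f$ is composed with a homeomorphism of $\mathbb R^n$.

Our main tool is the following result from surgery theory. Here and below, "simply connected" includes "path-connected".

**Theorem 1 (Splitting Theorem, Browder, 1966; for the relative form see Wall, 1999, §12A).** *Let $h:W\to Z$ be a homotopy equivalence of compact smooth $n$-manifolds, $n\ge6$, that restricts to a diffeomorphism $\partial W\to\partial Z$. Let $S\subset\operatorname{int}Z$ be a closed simply connected hypersurface that cuts $Z$ into two simply connected pieces. Then $h$ is homotopic, relative to $\partial W$, to a map $h'$ transverse to $S$ such that $h'^{-1}(S)\to S$ is a homotopy equivalence.*

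We can now state our main result. The idea is to contract what lies below a level, and also what lies above it. Together the two contractions show that the region around this level has the homotopy type of a connected sum. Theorem 1 then produces a sphere that stays close to the level, and these spheres become level sets of an invex function.

**Theorem 2.** *Let $n\ge5$ and let $f:\mathbb R^n\to\mathbb R$ be continuous and coercive. Then*
$$\tfrac12\beta(f)\le d(f)\le10\,\beta(f).$$
*Moreover, for every $r>10\beta(f)$ there is a hidden quadratic $g$ with $\sup|f-g|\le r$. In particular, $f$ is a uniform limit of invex functions if and only if $\beta(f)=0$.*

We use the following terminology.

- A *domain* is a nonempty compact smooth $n$-dimensional submanifold of $\mathbb R^n$ with boundary. By Sard's theorem, every nonempty compact subset of an open set $O$ lies in the interior of a domain contained in $O$.
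- A *ball* is a domain diffeomorphic to the closed unit ball $D^n$.
- A domain is *simple* if its boundary is simply connected. If $P\subset\operatorname{int}Q$ are simple domains, van Kampen's theorem shows that $P$, $S^n\setminus\operatorname{int}P$ and $Q\setminus\operatorname{int}P$ are simply connected.
- The *width* $w(f)$ is the infimum of all $w>0$ such that for every $c\ge f^*$ there is a ball $D$ with $L^-_c\subset\operatorname{int}D$ and $D\subset\{f<c+w\}$.

Lemma 1 in Appendix A shows, for $n\ge3$, that
$$\beta(f)\le w(f)\qquad\text{and}\qquad\tfrac12w(f)\le d(f)\le w(f),\tag{1}$$
where the last bound is obtained with hidden quadratics. The task is thus to construct balls from null-homotopies.

**Proposition 1 (Two Contractions Yield a Ball).** *Let $n\ge6$. Let $P,M,Q$ be domains with $P\subset\operatorname{int}M$ and $M\subset\operatorname{int}Q$, where $P$ and $Q$ are simple. Assume that $M$ contracts in $Q$, and that $S^n\setminus\operatorname{int}M$ contracts in $S^n\setminus\operatorname{int}P$. Then there is a ball $D$ with $P\subset\operatorname{int}D$ and $D\subset\operatorname{int}Q$.*

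*Proof.* Put $A=S^n\setminus\operatorname{int}P$ and $W=A\cap Q$. The manifolds $A,Q,W$ are simply connected, $A\cup Q=S^n$, and $\partial W=\partial P\sqcup\partial Q$. Corners are rounded without further mention.

*Step 1: the model.* Let $T\cong D^{n-1}\times[0,1]$ be a tubular neighborhood of a properly embedded arc in $W$ from $\partial P$ to $\partial Q$. Let $W_0$ be the closure of $W\setminus T$. It is simply connected, because the arc has codimension at least three.

Take disjoint copies $A',T',Q'$ of $A,T,Q$. Glue the two end discs of $T'$ to the copies of $T\cap\partial P$ in $A'$ and of $T\cap\partial Q$ in $Q'$. The result is a simply connected manifold $Z_0\simeq A\vee Q$. The set $C=\partial P\cup T\cup\partial Q$ has a tautological embedding $\iota:C\to Z_0$, which identifies $\partial W_0$ with $\partial Z_0$. This common boundary is connected.

*Step 2: a map to the model.* Fix a point $o\in Z_0$. By the second contraction and the homotopy extension property, the map $A\to A'\subset Z_0$ is homotopic, relative to $\partial P$, to a map $a$ that equals $o$ on $S^n\setminus\operatorname{int}M$. By the first contraction, the map $Q\to Q'\subset Z_0$ is homotopic, relative to $\partial Q$, to a map $b$ that equals $o$ on $M$. Define $\varphi:W\to Z_0$ by
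$$\varphi=a\ \text{ on }W\cap M,\qquad\varphi=b\ \text{ on }W\setminus\operatorname{int}M .$$
Both formulas give $o$ on $\partial M$, so $\varphi$ is continuous. It agrees with $\iota$ on $\partial W$.

The quotient $W/\partial M$ is the wedge of $(W\cap M)/\partial M$ and $(W\setminus\operatorname{int}M)/\partial M$. The map $\varphi$ factors through this wedge, $a|_W$ factors through the first summand, and $b|_W$ through the second. Hence $\varphi_*=(a|_W)_*+(b|_W)_*$ on homology in positive degrees. In other words,
$$\varphi_*:H_k(W)\to H_k(Z_0)=H_k(A)\oplus H_k(Q)$$
is induced by the two inclusions. By the Mayer–Vietoris sequence of $S^n=A\cup Q$, it is an isomorphism for $1\le k\le n-2$.

Up to homotopy, $C$ arises from $\partial W$ by attaching one $1$-cell. Since $Z_0$ is simply connected, $\varphi|_C$ is homotopic to $\iota$ relative to $\partial W$. After extending this homotopy to $W$, we may assume that $\varphi|_C=\iota$.

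*Step 3: the restriction $\varphi:W_0\to Z_0$ is a homotopy equivalence.* By excision, $H_k(W,W_0)$ is $\mathbb Z$ for $k=n-1$ and zero otherwise. The class $[\partial P]\in H_{n-1}(W)$ maps to a generator. So $H_k(W_0)\to H_k(W)$ is an isomorphism for $k\le n-2$.

Both $W_0$ and $Z_0$ are compact simply connected $n$-manifolds with nonempty connected boundary. By Lefschetz duality, their homology vanishes in degrees $k\ge n-1$. Thus $\varphi|_{W_0}$ is a homology isomorphism, and Whitehead's theorem applies.

*Step 4: splitting.* The manifold $W$ is obtained from $W_0$ by attaching the handle $T$ along $S^{n-2}\times[0,1]$. Attach the same handle to $Z_0$ by means of $\iota$, and call the result $Z$. Then
$$h=\varphi|_{W_0}\cup\mathrm{id}_T:W\to Z$$
is a homotopy equivalence and a diffeomorphism on the boundary.

In $Z$, the two tubes form a cylinder $T\cup T'\cong S^{n-1}\times[0,1]$. Its middle sphere $S$ lies in $\operatorname{int}Z$. It cuts $Z$ into pieces homotopy equivalent to $A\vee S^{n-1}$ and $Q\vee S^{n-1}$, each containing one component of $\partial Z$.

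Theorem 1 gives a closed hypersurface $\Sigma=h'^{-1}(S)\subset\operatorname{int}W$ that is homotopy equivalent to $S^{n-1}$. Every path in $W$ from $\partial P$ to $\partial Q$ meets $\Sigma$, because its image meets $S$. Let $D$ be the closure of the component of $S^n\setminus\Sigma$ that contains $P$. Then $D\subset\operatorname{int}Q$. The domain $D$ is simple, hence simply connected, and it is acyclic by Alexander duality. As $n\ge6$, it is a ball by the $h$-cobordism theorem (Milnor, 1965, §9, Proposition A). ∎

*Proof of Theorem 2.* By (1) and Lemma 1, it suffices to prove $w(f)\le10\beta(f)$. For $n=5$ this follows from Theorem 3 below, whose proof is independent, since $6+\log_25<10$.

Let $n\ge6$. Fix $c\ge f^*$ and $\varepsilon>\beta(f)$, and choose $\delta>0$ with $\varepsilon-\delta>\beta(f)$. Lemma 3 provides simple domains $P$ and $Q$ with
$$L^-_c\subset\operatorname{int}P,\quad P\subset\{f<c+4\varepsilon\},\qquad L^-_{c+6\varepsilon}\subset\operatorname{int}Q,\quad Q\subset\{f<c+10\varepsilon\}.$$
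Choose a domain $M$ with $L^-_{c+5\varepsilon}\subset\operatorname{int}M$ and $M\subset\{f<c+5\varepsilon+\delta\}$.

Then $M$ contracts in $L^-_{c+6\varepsilon}\subset Q$. The set $S^n\setminus\operatorname{int}M$ lies in $L^+_{c+5\varepsilon}$, so it contracts in $L^+_{c+4\varepsilon}\subset S^n\setminus P$. Proposition 1 yields a ball between $P$ and $Q$. Therefore $w(f)\le10\varepsilon$. ∎

**Remark 1.** Sapkota and Bhattarai (2021) and Nesterov et al. (2022) build models by composing a convex function with an invertible network. If all diffeomorphisms are allowed, Theorem 2 identifies the best uniform error of such smooth models, up to an absolute constant.

**Remark 2.** The loop barrier cannot be omitted. For $n\ge5$, let $N$ be a compact contractible $n$-manifold whose boundary is not simply connected (Newman, 1948). Its double is homeomorphic to $S^n$, so we can write $S^n=N\cup(\partial N\times[0,1])\cup N'$ with $\infty\in\operatorname{int}N'$. Let $f$ be $0$ on $N$, $t$ on $\partial N\times\{t\}$, and $1$ on $N'$, except near $\infty$, where it grows radially. Then $\beta^-(f)=\beta^+(f)=0$, while $\beta^0(f)\ge1/2$.

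The bound $n\ge5$ cannot be lowered to $n\ge4$, because of exotic smooth structures.

**Proposition 2 (Failure in Dimension Four).** *There is a homeomorphism $H$ of $\mathbb R^4$ such that $f=\|H\|^2$ satisfies $\beta(f)=0$ and $d(f)\ge3/2$.*

## 3 Invexity from Sublevel Sets

A minimization method gives information about sublevel sets only. In Section 3.1, we find the exact price of ignoring the superlevel sets. In Section 3.2, we show that extra variables remove the need for both $\beta^+$ and $\beta^0$, and we apply this to descent methods. All upper bounds on $d$ in this section come from bounds on the width, so they are again obtained with hidden quadratics.

### 3.1 The Price of One-Sided Information

**Theorem 3.** *For $n\ge5$,*
$$d(f)\le w(f)\le(6+\log_2n)\max\{\beta^-(f),\beta^0(f)\}.$$
*Conversely, for every $n\ge16$ there is a continuous coercive $f$ on $\mathbb R^n$ with $\max\{\beta^-(f),\beta^0(f)\}\le1$ and $d(f)\ge\frac14(\log_2n-3)$.*

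The proof is in Section A.1. For the upper bound, we contract a sublevel set. What prevents it from lying in a ball is the set of self-intersections of the contraction, and we contract this set in turn. Each round roughly doubles the codimension. For the lower bound, we use iterated Whitehead products, following the pattern of Bing's (1952) doubling construction. They are invisible in the sublevel sets but survive in the superlevel sets for about $\log_2n$ rounds.

### 3.2 Overparameterization and Descent Methods

For $m\ge1$, define $f_m(x,z)=f(x)+\|z\|^2$ on $\mathbb R^n\times\mathbb R^m$. Minimizing $f_m$ is equivalent to minimizing $f$, but a perturbation of $f_m$ can use the new directions to pass around obstacles.

**Theorem 4.** *For every $n\ge1$,*
$$\tfrac12\beta^-(f)\le d(f_n)\le\beta^-(f).$$
*For $n\ge4$, a single extra variable gives*
$$\tfrac12\beta^-(f)\le d(f_1)\le2\big(6+\log_2(n+1)\big)\beta^-(f).$$

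The proof is in Section A.2. In particular, if $n\ge4$ and all nonempty sublevel sets of $f$ are contractible, then $f(x)+z^2$ is a uniform limit of hidden quadratics. By Remark 2 and Proposition 2, the extra variable is needed.

**Definition 3.1 (Continuous Descent Method).** The function $f$ admits a *continuous descent method with tolerance $\varepsilon$* if, for every closed round ball $B$ centered at the origin, there is a continuous map $\Gamma:B\times[0,1]\to\mathbb R^n$ with
$$\Gamma(x,0)=x,\qquad f(\Gamma(x,t))\le f(x)+\varepsilon,\qquad f(\Gamma(x,1))\le f^*+\varepsilon .$$
Let $\gamma(f)$ be the infimum of these tolerances.

Here $\Gamma(x,\cdot)$ is the trajectory started at $x$. It may come from any iteration with continuous updates, including momentum and adaptive step sizes, if consecutive iterates are joined by segments. The next result says that such a method succeeds from every initialization exactly when $f_n$ is nearly invex.

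**Proposition 3.** *For every $n\ge1$, we have $\frac12\gamma(f)\le d(f_n)\le\gamma(f)$.*

*Proof.* Let $c\ge f^*$, and let $\Gamma$ have tolerance $\varepsilon$ on $B\supset L^-_c$. Inside $L^-_{c+\varepsilon}$, it deforms the inclusion of $L^-_c$ to $\Gamma(\cdot,1)$. The homotopy $\Gamma(sx,1)$, with $s$ running from $1$ to $0$, deforms this map to a constant. So $\beta^-(f)\le\gamma(f)$, and Theorem 4 gives the upper bound.

Conversely, let $g$ be invex with $|f_n-g|\le r$, and let $\delta>0$. The flow in the proof of Lemma 1(b) moves $B\times\{0\}$ into $\{g<\min g+\delta\}$ without increasing $g$. Since $f(x)\le f_n(x,z)$, its projection to $\mathbb R^n$ is a method with tolerance $2r+\delta$. ∎

## 4 Barriers in Zero-Sum Games

Thoma et al. (2026) also study invex–incave minimax problems. In view of Theorem 2, one might expect a game in which both players face low barriers to be close to a game with a saddle point, uniformly in the dimension. We show that it is close, but that the loss is linear in the dimension.

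Let $\mathcal X,\mathcal Y$ be compact convex sets of dimensions $n_x,n_y\ge1$, and let $f:\mathcal X\times\mathcal Y\to\mathbb R$ be continuous. Taking sublevel sets inside $\mathcal X$ and $\mathcal Y$, respectively, put
$$\beta_x=\sup_y\beta^-(f(\cdot,y)),\qquad\beta_y=\sup_x\beta^-(-f(x,\cdot)).$$

**Theorem 5.** *The duality gap satisfies*
$$\min_x\max_yf-\max_y\min_xf\le n_y\beta_x+n_x\beta_y .$$
*For every $n\ge1$ and $\eta>0$, there is a smooth $f$ on $[0,1]^n\times[0,1]^n$ with $\beta_y=0$, $\beta_x\le1+\eta$ and duality gap at least $n-\eta$.*

The proof is in Section A.3. For $\beta_x=\beta_y=0$, the inequality is a minimax theorem of the type proved by Debreu (1952). The example is at uniform distance at least $(n-\eta)/2$ from every function with a saddle point, so Theorem 2 has no dimension-free counterpart for games.

## 5 Conclusion

We showed that in dimension at least five, the distance to invexity is a topological quantity up to an absolute constant. Low barriers and hidden convexity are therefore the same explanation of a benign landscape, provided that barriers are measured by contractions and not only by paths.

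Our results give no bound on the derivatives of the change of variables, and hence no convergence rates. Finding conditions that control these derivatives is a natural next step. We also do not know whether the logarithm in Theorem 4 is necessary when one variable is added.

## A Proofs

We prove Theorems 3, 4 and 5 in Sections A.1 to A.3, and Proposition 2 in Section A.4. Section A.5 contains three auxiliary results, which do not depend on the rest of the paper: Lemma 1 on the width, Lemma 2 on paths between two levels, and Lemma 3 on the existence of simple domains.

### A.1 Proof of Theorem 3

We use three classical facts. PL stands for piecewise linear.

- **(F1)** (Stallings, 1962.) Let $N$ be a PL $n$-manifold without boundary, and let $U\subset N$ be open with $(N,U)$ $p$-connected, where $p\le n-3$. Let $R$ be a closed $p$-dimensional subpolyhedron with $R\setminus U$ compact. Then $R\subset h(U)$ for some compactly supported homeomorphism $h$ of $N$.
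- **(F2)** (Zeeman, 1962.) Let $O\subset\mathbb R^n$ be open, and let $X$ be a compact polyhedron of dimension at most $p\le n-3$ that contracts in $O$. Then $X$ lies in a compact polyhedron $Y\subset O$ that collapses to a polyhedron $X'$ of dimension at most $\max\{0,2p-n+2\}$. Moreover, if a polyhedron in an open set collapses to one that lies in the interior of a PL ball in that open set, then it lies in the interior of such a ball itself.
- **(F3)** (Stallings, 1962.) For $n\ge5$, a smooth manifold homeomorphic to $\mathbb R^n$ is diffeomorphic to $\mathbb R^n$.

**Upper bound.** Fix $\varepsilon>\max\{\beta^-(f),\beta^0(f)\}$ and $c\ge f^*$. Put $K=L^-_c$ and $O_j=\{f<c+(4+j)\varepsilon\}$. Every compact subset of $O_j$ contracts in $O_{j+1}$. By Lemma 3, there is a simple domain $M\subset O_0$ with $K\subset N:=\operatorname{int}M$.

We first reduce $K$ to a polyhedron of codimension three, following Stallings. Let $U\subset N$ be the interior of a collar of $\partial M$ that misses $K$. Then $N\setminus U$ is compact, $N$ and $U$ are simply connected, and
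$$H_2(N,U)\cong H_2(M,\partial M)\cong H_2(S^n,S^n\setminus N)\cong H_1(S^n\setminus N)=0 .$$
By the relative Hurewicz theorem, $(N,U)$ is $2$-connected. Triangulate $N$. By (F1), there is a compactly supported homeomorphism $h_1$ of $N$ such that $h_1(K)$ misses the $2$-skeleton.

Each simplex of the barycentric subdivision is the join of a face in the $2$-skeleton and a face in the dual $(n-3)$-skeleton. Let $X_0$ be the union of the dual faces of the finitely many simplices that meet $h_1(K)$. For every neighborhood $G$ of $X_0$, sliding along the join segments gives a compactly supported homeomorphism $h_2$ of $N$ with $h_2h_1(K)\subset G$.

Next, we apply (F2) repeatedly. We obtain polyhedra $X_j\subset Y_j\subset O_{j+1}$ such that $Y_j$ collapses to $X_{j+1}$ and
$$\dim X_j\le\max\{0,\;n-2-2^j\}.$$
Indeed, the bound holds for $j=0$, and $2(n-2-2^j)-n+2=n-2-2^{j+1}$.

For $k=\lceil\log_2(n-2)\rceil$, the set $X_k\subset O_k$ is finite. It lies in one component of $O_{k+1}$, and hence in the interior of a PL ball in $O_{k+1}$. By the last part of (F2) and downward induction, $X_0$ lies in the interior $G$ of a PL ball in $O_{k+1}$.

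Choose $h_2$ for this $G$, and extend $h_1,h_2$ by the identity. Then $(h_2h_1)^{-1}(G)$ is an open subset of $O_{k+1}$ that contains $K$ and is homeomorphic to $\mathbb R^n$. By (F3), it contains a smooth ball with $K$ in its interior. Thus $w(f)\le(5+k)\varepsilon\le(6+\log_2n)\varepsilon$.

**Lower bound.** Let $k=\lfloor\log_2(n-8)\rfloor-1$ and $q=2^k+2$. Then $k\ge\log_2n-3$ and $n\ge2q+4$.

For $0\le i\le k$, let $E_i$ be a wedge of $2^{k-i}$ spheres of dimension $2^i+1$. Let $\omega_i:E_i\to E_{i-1}$ map the $j$-th sphere by the Whitehead product of the spheres numbered $2j-1$ and $2j$. We use two standard properties of these products (Whitehead, 1978, Chapter X).

First, the suspension of each $\omega_i$ is null-homotopic. Second, the composite $E_k\to E_0$ is not null-homotopic. To see this, recall that $H_*(\Omega E_0)$ is the free associative algebra on $2^k$ generators. The Hurewicz image of the adjoint of the composite is, up to sign, an iterated graded commutator in which each generator occurs once. This element is nonzero.

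Iterated mapping cylinders give finite complexes $T_k\subset\dots\subset T_0$ of dimension at most $q$, with $T_i\simeq E_i$, whose inclusions represent the maps $\omega_i$. Embed $T_0$ piecewise linearly in $S^n$, with $\infty\in T_k$. Choose regular neighborhoods $N_i$ of $T_i$ with $N_i\subset\operatorname{int}N_{i-1}$, and put $M_i=S^n\setminus\operatorname{int}N_i$. By general position, $M_i\simeq S^n\setminus T_i$ is $(n-q-2)$-connected, and $\partial M_i\simeq N_i\setminus T_i$ is simply connected.

The inclusion $M_{i-1}\to M_i$ is Spanier–Whitehead dual to $\omega_i$, so it is stably null-homotopic. Since $\dim M_{i-1}=n\le2(n-q-2)$, Freudenthal's suspension theorem shows that it is null-homotopic.

Continue the sequence with concentric round balls $M_{k+1},M_{k+2},\dots$ that exhaust $\mathbb R^n$, keeping $M_i\subset\operatorname{int}M_{i+1}$. Using distance functions, choose a continuous $f>-1$ with $\{f\le i\}=M_i$ and $\{f<i\}=\operatorname{int}M_i$ for all integers $i\ge0$. This function is coercive and has the following properties.

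- Each $M_i$ contracts in $M_{i+1}$, so $\beta^-(f)\le2$.
- For integers $a\le b$, the set $L_{a,b}$ is empty or simply connected, by van Kampen's theorem. So $\beta^0(f)\le1$.
- The set $L^+_k=N_k$ does not contract in $L^+_0=N_0$, so $\beta^+(f)\ge k$.

By (1), $d(f)\ge k/2$. The function $f/2$ is the required example. ∎

### A.2 Proof of Theorem 4

Shrinking $z$ to $0$ deforms $\{f_m\le c\}$ onto $L^-_c\times\{0\}$, for all $c$ at once. Hence $\beta^-(f_m)=\beta^-(f)$, and both lower bounds follow from Lemma 1.

**The case $m=n$.** We use the extra variables to turn a homotopy into an isotopy, as in Klee (1955). Fix $\varepsilon>\beta^-(f)$ and $c\ge f^*$, and put $O=\{f_n<c+\varepsilon\}$. A sufficiently small domain $M\supset L^-_c$ contracts in the open set $\{f<c+\varepsilon\}$. Let $H_t$ be a smooth homotopy in this set from the inclusion of $M$ to a constant $x_0$. Let $B\subset O$ be a round ball centered at $(x_0,0)$.

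For small $s>0$, the maps
$$e_t(x)=(H_t(x),\,stx),\qquad0\le t\le1,$$
take $M$ into $O$, and $e_1(M)\subset\operatorname{int}B$. Each $e_t$ is an embedding, by its first coordinate if $t=0$ and by its second if $t>0$. The isotopy extension theorem gives a compactly supported diffeomorphism $\theta$ of $O$ with $\theta\circ e_0=e_1$. So the ball $D'=\theta^{-1}(B)$ contains $L^-_c\times\{0\}$ in its interior.

Take a smooth vector field with compact support in $O$ that equals $(0,-z)$ on $\{f_n\le c\}$. For large $t$, its flow $\psi_t$ maps $\{f_n\le c\}$ into $\operatorname{int}D'$. The ball $\psi_t^{-1}(D')\subset O$ shows that $w(f_n)\le\varepsilon$, and Lemma 1 applies.

**The case $m=1$.** By Theorem 3, it suffices to prove $\beta^0(f_1)\le2\beta^-(f)$. Fix $\varepsilon>\beta^-(f)$. For $a<b$, write
$$V(a,b)=\{a<f_1<b\},\qquad V_\pm(a,b)=V(a,b)\cap\{\pm z\ge0\}.$$
The projection $V_\pm(a,b)\to\{f<b\}$ has convex fibers. It has a continuous section, given by
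$$z=\pm\sqrt{\tfrac12\big(\max\{a,f(x)\}+b\big)-f(x)},$$
so it is a homotopy equivalence. Consequently, every loop in $V_\pm(a,b)$ is null-homotopic in $V_\pm(a,b+\varepsilon)$.

Now take a loop in the open set $V(a,b)$. We may assume that it is polygonal. Either it lies in one half $V_\pm(a,b)$, or it is a finite concatenation of paths, each lying in one half, with endpoints in $\{a<f<b\}\times\{0\}$. By Lemma 2, these endpoints can all be joined to one of them inside $\{a-\varepsilon<f<b+\varepsilon\}\times\{0\}$.

The loop is therefore homotopic to a product of loops in $V_\pm(a-\varepsilon,b+\varepsilon)$, and it is null-homotopic in $V(a-\varepsilon,b+2\varepsilon)$. Since $\{a\le f_1\le b\}\subset V(a-\delta,b+\delta)$ for every $\delta>0$, we obtain $\beta^0(f_1)\le2\varepsilon$. ∎

### A.3 Proof of Theorem 5

**Upper bound.** We construct continuous approximate best responses by induction over skeleta, as in selection theory (Michael, 1956). The statement is invariant under homeomorphisms, so we may assume that $\mathcal X$ and $\mathcal Y$ are cubes. Write $\underline v=\max_y\min_xf$ and $\overline v=\min_x\max_yf$.

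Fix $\delta>0$. Triangulate $\mathcal Y$ so finely that $|f(x,y)-f(x,y')|\le\delta$ for all $x$ whenever $y,y'$ lie in a common simplex. We construct a continuous $\sigma:\mathcal Y\to\mathcal X$ such that, on the $k$-skeleton,
$$f(\sigma(y),y)\le c_k:=\underline v+k(\beta_x+3\delta).$$
On vertices, take best responses. Let $\Delta$ be a $k$-simplex with $k\ge1$, and let $y_0\in\Delta$. Then $\sigma(\partial\Delta)\subset\{f(\cdot,y_0)\le c_{k-1}+\delta\}$. This set contracts in $\{f(\cdot,y_0)\le c_k-\delta\}$, so $\sigma$ extends over $\Delta$ with the required bound.

In the same way, we obtain a continuous $\tau:\mathcal X\to\mathcal Y$ with $f(x,\tau(x))\ge\overline v-n_x(\beta_y+3\delta)$. By Brouwer's theorem, there is a pair with $x=\sigma(y)$ and $y=\tau(x)$. At this pair,
$$\overline v-n_x(\beta_y+3\delta)\le f(x,y)\le\underline v+n_y(\beta_x+3\delta).$$
Letting $\delta\to0$ proves the inequality.

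**Sharpness.** Put $\delta=\eta/(4n)$ and $u=x-y$, and define
$$f(x,y)=-\frac{\sum_{k=1}^nk\,u_k^2}{\delta+\|u\|^2}.$$
The function $f(x,\cdot)$ vanishes at $y=x$ and decreases along rays from $x$. Its nonempty superlevel sets are star-shaped, so $\beta_y=0$ and $\overline v=0$. For each $y$, one of the choices $u=\pm e_n/2$ is feasible. Hence $\underline v\le-n/(1+4\delta)\le-(n-\eta)$.

Fix $y$. In the variable $u$, the sublevel set $\{f(\cdot,y)\le-t\}$ is
$$F_t=\Big\{u\in[0,1]^n-y\ :\ \sum_k(k-t)u_k^2\ge t\delta\Big\}.$$
We show that $F_t$ contracts in $F_s$ for $s=t-1-\eta$. If $s\le0$, then $F_s$ is the whole box. If $t\ge n$, then $F_t$ is empty. Otherwise $j=\lfloor t\rfloor$ is a coordinate index, $j-s>\eta$, and we contract in three stages.

1. Shrink $u_1,\dots,u_j$ to zero. This stays in $F_t$.
2. Move $u_j$ from $0$ to $\pm1/2$, with a feasible sign that depends only on $y$. This stays in $F_s$, since $j>s$.
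3. Shrink $u_{j+1},\dots,u_n$ to zero. Throughout, $\sum_k(k-s)u_k^2\ge\eta/4=n\delta\ge s\delta$.

Thus $\beta_x\le1+\eta$. ∎

### A.4 Proof of Proposition 2

There is an open set $R\subset\mathbb R^4$ that is homeomorphic but not diffeomorphic to $\mathbb R^4$ (De Michelis and Freedman, 1992). Some compact $K\subset R$ lies in the interior of no ball in $R$. Otherwise $R$ would be a nested union of balls, and the first step in the proof of Lemma 1(c) would give a diffeomorphism $R\to\mathbb R^4$.

Let $B_r$ be the closed round ball of radius $r$ about the origin. Choose a homeomorphism $h:\mathbb R^4\to R$ with $K\subset h(B_1)$. The sphere $h(\partial B_2)$ is bicollared, so it bounds a topological ball on both sides in $S^4$ (Brown, 1960). Hence $h|_{B_2}$ extends to a homeomorphism of $S^4$, which we may choose to fix $\infty$. Let $H$ be its inverse on $\mathbb R^4$, and let $f=\|H\|^2$.

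The barriers of $f$ are those of $\|x\|^2$, which vanish. On the other hand, $K\subset L^-_1$ and $\{f<4\}\subset R$. So $w(f)\ge3$, and $d(f)\ge3/2$ by (1). ∎

### A.5 Auxiliary Results

We use the disc theorem (Palais, 1960): two equally oriented smooth embeddings of $D^n$ into a connected oriented $n$-manifold without boundary differ by a compactly supported diffeomorphism.

**Lemma 1 (Width).** *Let $n\ge2$.*

*(a) We have $\beta^-(f)\le w(f)$ and $\beta^+(f)\le w(f)$. If $n\ge3$, then also $\beta^0(f)\le w(f)$.*

*(b) We have $w(f)\le2d(f)$.*

*(c) For every $r>w(f)$, there is a hidden quadratic $g$ with $\sup|f-g|\le r$.*

*Proof.* (a) Let $w>w(f)$. For $c\ge f^*$, let $D_c$ be a ball as in the definition of the width. For $c<f^*$, put $D_c=\emptyset$.

The inclusions $L^-_c\subset D_c\subset L^-_{c+w}$ give the first bound. Next, $L^+_c\subset S^n\setminus D_{c-w}\subset L^+_{c-w}$. By the disc theorem, the middle set is contractible unless it is $S^n$. In that case $L^+_c$ still contracts in it, because it misses a point when $c>f^*$. Finally, for $a\le b$ with $b\ge f^*$, we have $D_{a-w}\subset\operatorname{int}D_b$ and
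$$L_{a,b}\subset\operatorname{int}D_b\setminus D_{a-w}\subset L_{a-w,b+w}.$$
The middle set is an open ball or an open annulus, and it is simply connected for $n\ge3$.

(b) Let $g$ be invex with $|f-g|\le r$. Then $g$ is coercive. Fix $t\ge\min g$, $\delta>0$ and a round ball $B$ with $\{g\le t\}\subset\operatorname{int}B$.

By invexity, $\nabla g\ne0$ on $\{g>t\}$. A partition of unity gives a smooth vector field $V$ with compact support in $\{g>t\}$, such that $\langle\nabla g,V\rangle\le0$ everywhere and $\langle\nabla g,V\rangle\le-1$ on the compact set $\{t+\delta\le g\le\max_Bg\}$. Its flow fixes $\{g\le t\}$, never increases $g$, and in finite time carries $B$ to a ball $D\subset\{g<t+\delta\}$.

For $c\ge f^*$, take $t=c+r$. Then $L^-_c\subset\operatorname{int}D$ and $D\subset\{f<c+2r+\delta\}$.

(c) Assume $f^*=0$, and choose $w$ with $w(f)<w<r$. For $j\ge0$, take balls $D_j$ with $L^-_{jw}\subset\operatorname{int}D_j$ and $D_j\subset\{f<(j+1)w\}$. They exhaust $\mathbb R^n$ and satisfy $D_j\subset\operatorname{int}D_{j+1}$.

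We first straighten them. Let $B_s$ be the closed round ball of radius $s$ about the origin. Suppose that $e_j:B_{j+1}\to D_j$ is an orientation-preserving diffeomorphism, and let $e:B_{j+2}\to D_{j+1}$ be another one. By the disc theorem, there is a compactly supported diffeomorphism $\theta$ of $\operatorname{int}D_{j+1}$ with $\theta\circ e=e_j$ on $B_{j+1}$. Then $e_{j+1}=\theta\circ e$ extends $e_j$. The inverse of the union of these maps is a diffeomorphism $\Psi$ with $\Psi(D_j)=B_{j+1}$ for all $j$.

On $\partial D_j$ we have $jw<f<(j+1)w$. Choose $\delta_j\in(0,1)$ so that this still holds wherever $j+1-\delta_j\le\|\Psi\|\le j+1$. Put $\eta=\min\{r-w,w/2\}$. Choose a diffeomorphism $\rho$ of $[0,\infty)$, linear near $0$, with
$$\rho(j)^2=jw,\qquad\rho(j+1-\delta_j)^2=jw+\eta\qquad(j\ge0).$$
Then $\Phi=\rho(\|\Psi\|)\,\Psi/\|\Psi\|$ defines a diffeomorphism of $\mathbb R^n$. Let $g=\|\Phi\|^2$.

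Where $j\le\|\Psi\|\le j+1-\delta_j$, we have $|f-jw|<w$ and $0\le g-jw\le\eta$. Where $j+1-\delta_j\le\|\Psi\|\le j+1$, both $f$ and $g$ lie in $[jw,(j+1)w]$. So $|f-g|\le r$ everywhere. ∎

**Lemma 2 (Paths Between Two Levels).** *Let $n\ge2$ and $\varepsilon>\beta^-(f)$. Any two points of $\{a<f<b\}$ are joined by a path in $\{a-\varepsilon<f<b+\varepsilon\}$.*

*Proof.* The two points are joined in $O_1=\{f<b+\varepsilon\}$, by the definition of $\beta^-$. They are also joined in $O_2=S^n\setminus L^-_{a-\varepsilon}$. This is clear if $L^-_{a-\varepsilon}$ is empty. Otherwise, Alexander duality identifies the map $\tilde H_0(S^n\setminus L^-_a)\to\tilde H_0(O_2)$ with the restriction $\check H^{n-1}(L^-_a)\to\check H^{n-1}(L^-_{a-\varepsilon})$ in Čech cohomology. The latter is zero, because the inclusion is null-homotopic.

Since $O_1\cup O_2=S^n$ and $H_1(S^n)=0$, the Mayer–Vietoris map $H_0(O_1\cap O_2)\to H_0(O_1)\oplus H_0(O_2)$ is injective. So the points are joined in $O_1\cap O_2$. ∎

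The last lemma is the handle exchange argument of Browder, Levine and Livesay (1965), with the values of $f$ tracked.

**Lemma 3 (Simple Domains).** *Let $n\ge5$, $\varepsilon>\max\{\beta^-(f),\beta^0(f)\}$ and $c\ge f^*$. There is a simple domain $M$ with $L^-_c\subset\operatorname{int}M$ and $M\subset\{f<c+4\varepsilon\}$.*

*Proof.* Put $t=c+2\varepsilon$ and $V_i=\{|f-t|<i\varepsilon\}$ for $i=1,2$. Choose $\delta>0$ with $\varepsilon-\delta>\beta^-(f)$. Start with a domain $M$ such that $L^-_t\subset\operatorname{int}M$ and $M\subset\{f<t+\delta\}$. Its boundary lies in $V_0=\{t<f<t+\delta\}$. We will modify $M$ only inside $V_2$, which preserves the two required inclusions.

Let $\Delta$ be an embedded disc that meets $\partial M$ transversally and exactly in $\partial\Delta$. To *exchange* $\Delta$ means to add a thin tubular neighborhood of $\Delta$ to $M$ if $\Delta$ lies outside $M$, and to remove one if it lies inside. This changes $\partial M$ by surgery along $\partial\Delta$.

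*Connectedness.* If $\partial M$ is disconnected, choose points of $V_0$ on two different components. By Lemma 2, they are joined by an arc in $V_1$, which we may take to be embedded and transverse to $\partial M$. Some subarc between consecutive intersections with $\partial M$ joins different components. Exchanging it reduces the number of components by one, and each component still meets $V_0$. After finitely many steps, $\partial M$ is connected and lies in $V_1$.

*The fundamental group.* Choose finitely many disjoint embedded circles in $\partial M$ that normally generate $\pi_1(\partial M)$. They are null-homotopic in $V_2$. Since $n\ge5$, general position shows that they bound disjoint embedded discs in $V_2$ that are transverse to $\partial M$. These discs meet $\partial M$ in a finite family of circles. The family includes the original circles, so it normally generates $\pi_1(\partial M)$.

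Take a circle of the family that is innermost on its disc, and exchange the subdisc that it bounds. If the neighborhood is thin enough, this removes that circle from the intersection and leaves the others unchanged. On $\partial M$, it replaces $S^1\times D^{n-2}$ by $D^2\times S^{n-3}$. As $n\ge5$, the new boundary is connected, and its fundamental group is the quotient of the old one by the normal closure of that circle. The remaining circles therefore normally generate it. When no circle is left, $\partial M$ is simply connected. ∎
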